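\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\iin}{\mathrm{in}}\newcommand{\out}{\mathrm{out}}
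\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Limits of averaged iterates and multipliers in stochastic sequential quadratic optimization at degenerate solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging is the usual way to obtain accurate primal and dual estimates from a stochastic sequential quadratic optimization (SQP) method. Its limit theory relies on linearly independent constraint gradients, so that the Lagrange multiplier is unique. This paper develops a limit theory that needs no constraint qualification. It concerns an elastic-mode method for nonconvex problems with equality and inequality constraints, with one stochastic gradient per iteration and step sizes of order $k^{-\gamma}$, $\frac12<\gamma<1$. The results hold on the event of convergence to a stationary point that satisfies a second-order sufficient condition. The penalty parameter must be large enough, and the gradient noise must have all moments, be Lipschitz in the mean at that point, and be nondegenerate in the tangential directions.

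Two results are proved. First, the averaged multipliers converge almost surely to one deterministic multiplier, for which a formula is given. This requires either dual regularization in the subproblem or that no combination of the strongly active constraints be flat to second order; otherwise the averages can oscillate. Second, for $\gamma>\frac34$, the averaged iterates are asymptotically normal at the rate $k^{-1/2}$ if and only if a strictly complementary multiplier exists. Both results extend to the projected stochastic-gradient method under the Mangasarian--Fromovitz condition with bounded gradient estimates.
\end{abstract}

\section{Introduction}\label{sec.intro}

This paper concerns the long-run behavior of stochastic algorithms for minimizing an expectation subject to deterministic nonlinear constraints. Our interest is in \emph{degenerate} solutions, at which the gradients of the active constraints are linearly dependent. Such solutions arise from redundant balance equations, complementarity conditions, and factorized matrix constraints. Their Lagrange multipliers form a polyhedron rather than a point, and the feasible set near them need not be a manifold.

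Stochastic SQP methods of the stochastic-gradient type were introduced in \cite{BCRZ21}. Curtis, Jiang, and Wang \cite{CJW23} studied the almost-sure behavior of such a method. They observed that its subproblem multipliers retain the noise of the latest gradient estimate, and they analyzed running averages as a remedy, with sensitivity analysis and active-set identification as motivations. Their analysis, like the distributional theory of \cite{NM22}, requires a constraint Jacobian of full rank. Methods for rank-deficient and inequality-constrained problems are given in \cite{BCOR23,CRZ23}, with guarantees on stationarity measures. Active-set identification under the Mangasarian--Fromovitz constraint qualification (MFCQ) is studied in \cite{CRZ25}, with noise that is reduced as the iterates converge. In deterministic optimization, a local primal-dual theory is available under second-order sufficiency alone \cite{FS10}. We ask what averaging achieves under such a condition when the noise persists.

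The first contribution concerns the primal averages. The central limit theorem of Polyak and Juditsky \cite{PJ92} was extended to constrained problems by Duchi and Ruan \cite{DR21}, and to the projected stochastic-gradient method by Davis, Drusvyatskiy, and Jiang \cite{DDJ24}. These results use a smooth active manifold, which for nonlinear constraints is obtained from linear independence and strict complementarity. Without such a manifold, the solution need not depend differentiably on the data, and even the sample-average estimator can have a nonnormal limit \cite{Sha89}. Theorem~\ref{thm.primal} shows that linear independence is nevertheless unnecessary. Under Assumptions~\ref{ass.opt} and~\ref{ass.g} (second-order sufficiency and regular, tangentially nondegenerate noise), and for step-size exponents in $(\frac34,1)$, the averaged iterates are asymptotically normal at the rate $k^{-1/2}$ exactly when some multiplier is strictly complementary. For equality-constrained problems this last condition always holds.

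The second contribution concerns the multipliers. The stationarity equations say nothing about motion within the multiplier set, so they cannot show that the averages converge. Under the same two assumptions, and for all exponents in $(\frac12,1)$, Theorem~\ref{thm.dual} identifies a deterministic limit that does not depend on the initial point or the step sizes. Convergence holds with any positive amount of dual regularization. Without regularization, it holds modulo those dependencies among the constraints that persist to second order, and an example shows that this exception is needed.

Both results are local: they hold on the event that the iterates converge to the solution in question. They rest on a separation of scales. With step size $\alpha$, the iterates move slowly at distance $\sqrt\alpha$ along the constraints and quickly at distance $\alpha$ across them. We show that the mean multiplier produced by the fast motion is a \emph{monotone} operator of the constraint offsets. This property replaces both smoothness of the multiplier map and mixing of the fast motion, neither of which is assumed. It leads to a nonlinear reflected diffusion for the slow motion.

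Several tools come from earlier work. Reflected diffusion limits for constrained stochastic approximation appear in \cite{BK01}. A bias of order $\sqrt\alpha$ for nonsmooth contractive recursions, and blockwise coupling with Gaussian noise, appear in \cite{ZHCX24,ZX26}. We also use the Moreau envelope as in \cite{DD19}, perturbed test functions as in \cite{Eva89}, Minty's monotonicity argument \cite{Min62}, and coupling by change of measure \cite{ATW06}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\nabla c^T$ for the Jacobian of $c$, and $N_{\cY}(y)$ for the normal cone to a convex set $\cY$ at $y$. The letters $C$ and $\zeta$ denote large and small positive constants that may change between occurrences.

For random variables $\Xi_k$ and numbers $\delta_k>0$, we write $\Xi_k=\tO(\delta_k)$ if
\[
(\E\|\Xi_k\|^p)^{1/p}\le C_{p,\epsilon}\,k^\epsilon\delta_k\quad\text{for all }p\ge1\text{ and }\epsilon>0,
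\]
uniformly in any further index. Such bounds can be added and multiplied. They are also preserved by a maximum over polynomially many (in $k$) variables, as one sees by taking $p$ large.

\subsection{Mathematical Background}

Besides standard stochastic calculus, we use four known results. The first is a quantitative central limit theorem.

\begin{lemma}[{see \cite[Theorem 1]{Bon20}}]\label{lem.w2}
Let $\xi_1,\dots,\xi_N$ be independent copies of a centered random vector with finite fourth moment and covariance $\Sigma\succ0$. Then $N^{-1/2}\sum_i\xi_i$ can be coupled with a $\cN(0,\Sigma)$ vector so that their mean squared distance is at most $C/N$.
\end{lemma}

The second concerns reflection in a convex cone.

\begin{lemma}[see \cite{Tan79,Cep98}]\label{lem.sk}
Let $\cK$ be a closed convex cone with nonempty interior in a Euclidean space. Every continuous path $\omega$ with $\omega_0\in\cK$ has a unique decomposition $\omega=V+K$ in which $V$ is a continuous path in $\cK$, the path $K$ has locally bounded variation, $K_0=0$, and $dK\in N_{\cK}(V)\,d|K|$. The map $\omega\mapsto V$ is continuous for locally uniform convergence.
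\end{lemma}

The third is a form of Harris' theorem. Here $d_{\rm TV}\le1$ is the total variation distance.

\begin{lemma}[see \cite{HMS11}]\label{lem.harris}
Let $Q$ be a Markov kernel on a closed subset of $\R^n$ with $\int\|u\|^2Q(v,du)\le\lambda\|v\|^2+C$ for some $\lambda<1$. Suppose that $d_{\rm TV}(Q(v,\cdot),Q(v',\cdot))$ is bounded away from one when $v$ and $v'$ range over any bounded set. Then $Q$ has a unique invariant law $\nu$, and $d_{\rm TV}(Q^i(v,\cdot),\nu)\le Ce^{-\zeta i}(1+\|v\|^2)$.
\end{lemma}

The last is a special case of the stable martingale central limit theorem.

\begin{lemma}[{see \cite[Theorem 3.2]{HH80}}]\label{lem.clt}
Let $\{M_j\}$ be real martingale differences, and let $\omega_{k,j}$ be real numbers, finitely many nonzero for each $k$. Suppose that $\sum_j\E(\omega_{k,j}M_j)^4\to0$ and that $\sum_j(\omega_{k,j}M_j)^2$ converges in probability to a constant $\sigma^2$. Then $\sum_j\omega_{k,j}M_j$ converges in distribution to $\cN(0,\sigma^2)$, conditionally on any event of positive probability.
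\end{lemma}

\subsection{Outline}

Section~\ref{sec.alg} states the problem, the algorithm, and the assumptions, and establishes the two scales. Section~\ref{sec.primal} derives the diffusion limit and the result on primal averages. Section~\ref{sec.dual} treats the multipliers. Section~\ref{sec.ex} works out two examples, and Section~\ref{sec.end} concludes.

\section{Problem and Algorithm Descriptions}\label{sec.alg}

Given continuously differentiable $f:\R^n\to\R$ and $c:\R^n\to\R^m$, and a partition $\{1,\dots,m\}=\cE\cup\cI$, consider
\begin{equation}\label{eq.prob}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in\cE),\qquad c_i(x)\le0\ \ (i\in\cI).
\end{equation}
Fix a penalty parameter $\rho>0$. Let $\cY=\prod_i\cY_i$, where $\cY_i=[-\rho,\rho]$ for $i\in\cE$ and $\cY_i=[0,\rho]$ for $i\in\cI$. The Lagrangian and the $\ell_1$ merit function are
\[
\cL(x,y)=f(x)+c(x)^Ty\quad\text{and}\quad\phi(x)=\max_{y\in\cY}\cL(x,y).
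\]

Fix a feasible point $x_\star$, and define
\[
\Lambda=\{y\in\cY:\nabla_x\cL(x_\star,y)=0,\ y_ic_i(x_\star)=0\text{ for all }i\}.
\]
The strongly active set $\cS$ consists of $\cE$ and those $i\in\cI$ with $y_i>0$ for some $y\in\Lambda$. The weakly active set $\cW$ consists of the other $i$ with $c_i(x_\star)=0$. Put
\[
J=\nabla c(x_\star)^T,\qquad H(y)=\nabla^2_{xx}\cL(x_\star,y),\qquad q_i(v)=\tfrac12v^T\nabla^2c_i(x_\star)v.
\]
The tangent space and the critical cone are
\[
\cT=\{v:J_\cS v=0\}\quad\text{and}\quad\cK=\{v\in\cT:J_\cW v\le0\}.
\]
Let $P$ and $P^\perp$ be the orthogonal projections onto $\cT$ and $\cT^\perp$.

\begin{assumption}\label{ass.opt}
The functions $f$ and $c$ are three times continuously differentiable near $x_\star$. Some $y\in\Lambda$ has $\|y\|_\infty<\rho$. For each nonzero $v\in\cK$ there is $y\in\Lambda$ with $v^TH(y)v>0$.
\end{assumption}

This holds for all large $\rho$ whenever the classical second-order sufficient condition holds with some multiplier. Nothing is assumed about the rank of $J$.

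By taking convex combinations, we can fix $y^\circ\in\Lambda$ with $y_i^\circ$ interior to $\cY_i$ for all $i\in\cS$. Likewise, a strictly complementary multiplier exists exactly when $\cW=\emptyset$. We can also fix
\begin{equation}\label{eq.v0}
v^\circ\in\cT\quad\text{with}\quad J_iv^\circ\le-1\ \text{ for all }i\in\cW.
\end{equation}
Indeed, otherwise Motzkin's theorem gives $\lambda$ supported on $\cS\cup\cW$ with $J^T\lambda=0$ and $0\ne\lambda_\cW\ge0$. Then $y^\circ+\epsilon\lambda\in\Lambda$ for small $\epsilon>0$, contrary to the definition of $\cW$. In particular, $v^\circ$ is interior to $\cK$ relative to $\cT$.

The algorithm draws independent, identically distributed samples $\iota_k$ and forms gradient estimates $G_k=G(X_k,\iota_k)$. Let $\cF_k=\sigma(\iota_1,\dots,\iota_{k-1})$.

\begin{assumption}\label{ass.g}
For all $x$ in a fixed neighborhood of $x_\star$ and all $p\ge1$,
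\[
\E G(x,\iota)=\nabla f(x),\qquad\E\|G(x_\star,\iota)\|^p<\infty,\qquad\E\|G(x,\iota)-G(x_\star,\iota)\|^p\le C_p\|x-x_\star\|^p.
\]
The covariance $\Sigma$ of $PG(x_\star,\iota)$ is positive definite on $\cT$.
\end{assumption}

No density is required, so finite-sum sampling is allowed. The step sizes are
\begin{equation}\label{eq.step}
\alpha_k=a(k+a')^{-\gamma},\qquad a>0,\quad a'\ge0,\quad\gamma\in(\tfrac12,1).
\end{equation}
Given a regularization parameter $\mu\ge0$, the pair $(D_k,Y_k)$ is a saddle point of
\begin{equation}\label{eq.qp}
\min_{d\in\R^n}\max_{y\in\cY}\ G_k^Td+\tfrac12\|d\|^2+y^T\big(\alpha_k^{-1}c(X_k)+\nabla c(X_k)^Td\big)-\tfrac\mu2\|y\|^2.
\end{equation}
A saddle point always exists. It is characterized by
\begin{equation}\label{eq.kkt}
D_k+\nabla c(X_k)Y_k=-G_k,\qquad\alpha_k^{-1}c(X_k)+\nabla c(X_k)^TD_k-\mu Y_k\in N_\cY(Y_k).
\end{equation}
For $\mu=0$, this is the elastic-mode (S$\ell_1$QP) subproblem \cite{Fle87}. If in addition $\cI=\emptyset$ and the bounds on $y$ are inactive, then \eqref{eq.kkt} is the linear system of \cite{CJW23} with an identity Hessian approximation, except that $c(X_k)$ is divided by $\alpha_k$. Thus the step size damps the gradient but not the correction toward the linearized constraints.

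\begin{algorithm}[ht]
\caption{Stochastic SQP in elastic mode}\label{alg}
\begin{algorithmic}[1]
\Require $X_1\in\R^n$; $\rho>0$; $\mu\ge0$; $\{\alpha_k\}$ as in \eqref{eq.step}.
\For{$k=1,2,\dots$}
\State Draw $\iota_k$ and set $G_k\gets G(X_k,\iota_k)$.
\State Compute a saddle point $(D_k,Y_k)$ of \eqref{eq.qp}.
\State Set $X_{k+1}\gets X_k+\alpha_kD_k$.
\State Set $X_k^\avg\gets\frac1k\sum_{i\le k}X_i$ and $Y_k^\avg\gets\frac1k\sum_{i\le k}Y_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

Our analysis permits any $\cF_{k+1}$-measurable $(D_k,Y_k)$ for which \eqref{eq.kkt} holds after vectors of norm at most $C\alpha_k$ are added to the two left-hand sides. This is needed only when $X_k$ is near $x_\star$ and $\alpha_k$ is small. The results concern the event
\[
\Omega_\star=\{X_k\to x_\star\}.
\]
In all lemmas and proofs below, Assumptions~\ref{ass.opt} and~\ref{ass.g} are in force, $x_\star=0$, and $f(0)=0$. We begin with estimates for the merit function, of a kind that is familiar in degenerate optimization \cite{Ani00}.

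\begin{lemma}\label{lem.geom}
For all $x$ near $0$, the following hold.
\begin{enumerate}
\item[(a)] $\phi(x)\ge\zeta\dist(x,\cK)-C\|x\|^2$, and $\phi(x)\le C\|x\|^2$ if $x\in\cK$.
\item[(b)] $\phi(x)\ge\zeta\|x\|^2$.
\item[(c)] If $y\in\cY$ and $\cL(x,y)=\phi(x)$, then $\|\nabla_x\cL(x,y)\|\ge\zeta\|x\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Inactive constraints do not contribute near $0$, so we omit them.

(a) We have $\phi(x)=\max_{y\in\cY}(y-y^\circ)^TJx+O(\|x\|^2)$. The maximum vanishes on $\cK$ and is at least $\zeta(\|J_\cS x\|+\|(J_\cW x)_+\|)$. Hoffman's error bound gives the claim.

(b) Suppose that $\phi(x_l)\le o(\|x_l\|^2)$ for nonzero $x_l\to0$ with $x_l/\|x_l\|\to v$. Then $v\in\cK$ by (a). For every $y\in\Lambda$, we have $\phi(x_l)\ge\cL(x_l,y)=\frac12x_l^TH(y)x_l+O(\|x_l\|^3)$. This contradicts Assumption~\ref{ass.opt}.

(c) Let $g=\nabla_x\cL(x,y)$. We may assume $\|g\|\le\|x\|$, so that $g_0:=J^T(y-y^\circ)=O(\|x\|)$. Taking the inner product of $g_0$ with $v^\circ$ gives $y_\cW=O(\|x\|)$. Hence $y_i<\rho$ for $i\in\cW$, and $y_ic_i(x)=0$ for these $i$ because $y$ maximizes $\cL(x,\cdot)$. Next,
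\[
\phi(x)=g_0^Tx+\tfrac12x^TH(y)x+O(\|x\|^3)=O(\|x\|^2),
\]
so $P^\perp x=O(\|x\|^2)$ by (a). Therefore
\[
g_0^Tx=g_0^TP^\perp x+y_\cW^TJ_\cW Px=y_\cW^Tc_\cW(x)+O(\|x\|^3)=O(\|x\|^3).
\]
It follows that $g^Tx=x^TH(y)x+O(\|x\|^3)=2\phi(x)+O(\|x\|^3)$. Now apply (b).
\end{proof}

To avoid conditioning on $\Omega_\star$, we localize. Fix a small $\delta>0$ and an index $k_*$ for which $\alpha_{k_*}$ is small. The \emph{localized run} starts at iteration $k_*$ from $X_{k_*}$, or from $0$ if $\|X_{k_*}\|>\delta$. Whenever $\|X_k+\alpha_kD_k\|>\delta$, it is \emph{reset} to $X_{k+1}=0$. It uses the same samples as the original run, and it uses exact subproblem solutions once the two runs differ.

Every outcome in $\Omega_\star$ has $\sup_{k\ge k_*}\|X_k\|\le\delta$ for all large $k_*$, and then the two runs coincide. It therefore suffices to prove our results for each localized run. From now on, lemmas and proofs refer to such a run.

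\begin{lemma}\label{lem.scales}
For every $p\ge1$, we have $\E\|X_k\|^p\le C_p\alpha_k^{p/2}$, and a reset occurs at iteration $k$ with probability $O(k^{-p})$. Moreover, $\dist(X_k,\cK)=\tO(\alpha_k)$. Given $\cF_{k_*}$, the probability that any reset occurs is at most $C(\|X_{k_*}\|^2+\sum_{k\ge k_*}\alpha_k^2)$.
\end{lemma}

\begin{proof}
Let $\kappa>0$ bound $\|\nabla^2_{xx}\cL(x,y)\|$ for $\|x\|\le3\delta$ and $y\in\cY$. Put $\xi_k=G_k-\nabla f(X_k)$. The inclusion in \eqref{eq.kkt} gives $\cL(X_k,Y_k)\ge\phi(X_k)-C\alpha_k(1+\|G_k\|)$, while $\cL(z,Y_k)\le\phi(z)$. Expanding the square, we obtain for $\|z\|\le3\delta$ that
\begin{equation}\label{eq.basic}
\begin{aligned}
\|X_k+\alpha_kD_k-z\|^2\le{}&(1+\kappa\alpha_k)\|X_k-z\|^2-2\alpha_k(\phi(X_k)-\phi(z))\\
&-2\alpha_k\xi_k^T(X_k-z)+C\alpha_k^2(1+\|G_k\|)^2.
\end{aligned}
\end{equation}

Let $\Phi(x)=\min_{\|z\|\le3\delta}\{\phi(z)/(2\kappa)+\|z-x\|^2\}$, with minimizer $\hat x$. By Lemma~\ref{lem.geom}(b), $\zeta\|x\|^2\le\Phi(x)\le\|x\|^2$ and $\|x-\hat x\|\le\|x\|$. If $\|x\|\le\delta$, then $\hat x$ is interior, so $4\kappa(x-\hat x)=\nabla_x\cL(\hat x,y)$ for some maximizer $y$ of $\cL(\hat x,\cdot)$. Lemma~\ref{lem.geom}(c) then gives $\|x\|\le C\|x-\hat x\|$. Also, $\phi(x)-\phi(\hat x)\ge2\kappa\|x-\hat x\|^2$. Thus \eqref{eq.basic} with $z=\hat X_k$ yields
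\begin{equation}\label{eq.moreau}
\Phi(X_k+\alpha_kD_k)\le(1-\zeta\alpha_k)\Phi(X_k)-2\alpha_k\xi_k^T(X_k-\hat X_k)+C\alpha_k^2(1+\|G_k\|)^2.
\end{equation}
The maximal inequality for nonnegative supermartingales gives the last claim.

A reset only decreases $\Phi$ and $\dist(\cdot,\cK)$. For $p\ge2$, $u\ge0$, and $u+v\ge0$, we use the inequality
\[
(u+v)^p\le u^p+pu^{p-1}v+C(u^{p-2}v^2+|v|^p).
\]
Together with \eqref{eq.moreau} and Young's inequality, it gives $\E\Phi(X_{k+1})^p\le(1-\zeta\alpha_k)\E\Phi(X_k)^p+C\alpha_k^{p+1}$. Since $\alpha_k/\alpha_{k+1}=1+o(\alpha_k)$, induction gives $\E\Phi(X_k)^p\le C\alpha_k^p$. This is the moment bound. The bound on the probability of a reset at iteration $k$ follows from Markov's inequality.

Finally, let $d_k=\dist(X_k,\cK)$, and let $z$ be the projection of $X_k$ onto $\cK$. By \eqref{eq.basic} and Lemma~\ref{lem.geom}(a),
\[
d_{k+1}^2\le d_k^2-\zeta\alpha_kd_k-2\alpha_k\xi_k^T(X_k-z)+\alpha_k^2R_k,
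\]
where $\{R_k\}$ is bounded in every $L^p$. The same two inequalities give
\[
\E d_{k+1}^{2p}\le\E d_k^{2p}-\zeta\alpha_k\E d_k^{2p-1}+C\alpha_k^{2p}.
\]
As $d_k\le\delta$, induction gives $\E d_k^{2p}\le C\alpha_k^{2p-1}$. Since $p$ is arbitrary, $d_k=\tO(\alpha_k)$.
\end{proof}

The localized run converges to $0$ almost surely, by the moment bound. Hence $\Omega_\star$ has probability close to one when the algorithm starts near $x_\star$ with small step sizes.

\section{Convergence of primal iterates}\label{sec.primal}

Define
\[
s_k=\sqrt{\alpha_k},\qquad U_k=X_k/s_k,\qquad U_k^+=X_{k+1}/s_k,\qquad\xi_k^\star=G(0,\iota_k)-\nabla f(0).
\]
By Lemma~\ref{lem.scales}, $\{U_k\}$ is bounded in every $L^p$. Each of $\dist(U_k,\cK)$, $P^\perp U_k$, and $\xi_k-\xi_k^\star$ is $\tO(s_k)$, and $U_{k+1}=(1+O(1/k))U_k^+$.

Except at resets, the inactive constraints have zero multipliers, so we omit them from now on. Taylor expansion of \eqref{eq.kkt} gives
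\begin{gather}
U_k^+=U_k-s_k\xi_k-s_kJ^T(Y_k-y^\circ)-s_k^2H(Y_k)U_k+\tO(s_k^3),\label{eq.e1}\\
s_k^{-1}JU_k^++q(U_k)-\mu Y_k+\tO(s_k)\in N_\cY(Y_k).\label{eq.e2}
\end{gather}
Resets are absorbed in the error terms, since their probabilities decay faster than any power of $k$.

Freezing $q(U_k)$ at a value $\eta$ suggests the following recursion for $w=P^\perp X_k/\alpha_k\in\cT^\perp$:
\begin{equation}\label{eq.cell}
\begin{gathered}
w^+=w-P^\perp\xi-J^T(y-y^\circ),\qquad r=Jw^++\eta-\mu y,\\
y\in\cY,\qquad y_\cW=0,\qquad r_i\in N_{\cY_i}(y_i)\ \text{ for all }i\in\cS.
\end{gathered}
\end{equation}
Given $(w,\xi,\eta)$, these are the optimality conditions for maximizing a concave quadratic over a box, so a solution $y$ exists. Any two solutions with the same $\xi$ satisfy
\begin{equation}\label{eq.contract}
\begin{aligned}
\|w-w'\|^2+2(y-y')^T(\eta-\eta')={}&\|w^+-w'^+\|^2+\|J^T(y-y')\|^2\\
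&+2\mu\|y-y'\|^2+2\sum_{i\in\cS}(y_i-y_i')(r_i-r_i').
\end{aligned}
\end{equation}
Every term on the right is nonnegative. In particular, $w^+$ is unique and is continuous in $w$.

A \emph{stationary solution for $\eta$} is a random triple $(w,\xi,y)$ that satisfies \eqref{eq.cell}, in which $\xi$ has the law of $\xi_k^\star$ and is independent of $w$, and $w^+$ has the law of $w$. It generates a \emph{stationary run} $\{(w_k',Y_k')\}$ driven by $\{\xi_k^\star\}$: draw the initial $w'$ independently, and at each step draw $Y_k'$ from the conditional law of $y$ given $(w,\xi)=(w_k',\xi_k^\star)$. Define
\[
\cM(\eta)=\{\E y:(w,\xi,y)\text{ is a stationary solution for }\eta\}.
\]

\begin{lemma}\label{lem.cell}
The following statements hold.
\begin{enumerate}
\item[(a)] Stationary solutions exist, and each satisfies $\E\|w\|^p\le C_p(1+\|\eta\|)^p$ for all $p\ge1$.
\item[(b)] The map $\cM$ has a closed graph, and its values are nonempty convex subsets of $\Lambda$.
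\item[(c)] If $\bar y\in\cM(\eta)$ and $\bar y'\in\cM(\eta')$, then $(\bar y-\bar y')^T(\eta-\eta')\ge\mu\|\bar y-\bar y'\|^2$.
\item[(d)] If $\bar y\in\cM(\eta)$, then $\bar y^T\eta\ge\max_{\lambda\in\Lambda}\lambda^T\eta-C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $y_i^\circ$ is interior to $\cY_i$ for $i\in\cS$, we have $(y-y^\circ)^Tr\ge\zeta\|r_\cS\|$. As $J_\cS$ is injective on $\cT^\perp$, it follows that $(y-y^\circ)^TJw^+\ge\zeta\|w^+\|-C(1+\|\eta\|)$. Also, $\|w^+-w\|\le C(1+\|\xi\|)$. Taylor expansion therefore gives
\[
\E[\|w^+\|^{p+1}\mid w]\le\|w\|^{p+1}-\zeta\|w\|^p+C_p(1+\|\eta\|)^p.
\]
Summing along the Markov chain $w\mapsto w^+$ shows that its Ces\`aro laws are tight. The chain is Feller, so it has an invariant law.

The same sum shows that, from any initial point, the Ces\`aro means of $\E\min\{\|w\|^p,R\}$ have upper limit at most $C_p(1+\|\eta\|)^p/\zeta$. Integrate against any invariant law and let $R\to\infty$ to obtain the moment bound.

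(b) Stationarity gives $J^T(\E y-y^\circ)=0$, so $\E y\in\Lambda$. Mixtures of stationary solutions are stationary solutions. If $\eta_l\to\eta$, then stationary solutions for $\eta_l$ are tight by (a), and all of the defining conditions pass to weak limits.

(c) Drive two stationary runs with the same noise. Sum \eqref{eq.contract} over $N$ steps, take expectations, divide by $N$, and let $N\to\infty$. Jensen's inequality gives the claim.

(d) For $\lambda\in\Lambda$ we have $w-P^\perp\xi=w^++J^T(y-\lambda)$. Comparing second moments gives $2\E(y-\lambda)^TJw^+\le\E\|\xi\|^2$. Now take expectations in $(y-\lambda)^Tr\ge0$.
\end{proof}

The drift of the slow motion is obtained by inserting $\cM$ into the Hessian of the Lagrangian:
\[
\cB(v)=\{PH(\bar y)v:\bar y\in\cM(q(v))\},\qquad v\in\cT.
\]
This map is odd, since $q$ is even. It has a closed graph, convex values, and linear growth. Direct expansion gives, for all $u,z\in\R^n$ and $y,y'\in\cY$,
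\begin{equation}\label{eq.alg}
(H(y)u-H(y')z)^T(u-z)=(y-y')^T(q(u)-q(z))+\tfrac12(u-z)^T(H(y)+H(y'))(u-z).
\end{equation}
Combine \eqref{eq.alg} with Lemma~\ref{lem.cell}(c), and Assumption~\ref{ass.opt} with Lemma~\ref{lem.cell}(d). For $v,v'\in\cK$, $b\in\cB(v)$, and $b'\in\cB(v')$, this gives
\begin{equation}\label{eq.B}
(b-b')^T(v-v')\ge-\kappa\|v-v'\|^2\quad\text{and}\quad b^Tv\ge\zeta\|v\|^2-C.
\end{equation}

Let $W$ be a Brownian motion in $\cT$ with covariance $\Sigma$. The limiting process is
\begin{equation}\label{eq.sde}
V_t=v+W_t-\int_0^tb_u\,du-K_t,\qquad b_t\in\cB(V_t)\ \text{ for almost every }t,
\end{equation}
where $K$ reflects $V$ in $\cK\subseteq\cT$ as in Lemma~\ref{lem.sk}. We call a function $\psi$ on a normed space \emph{regular} if $\|\psi(x)-\psi(x')\|\le C(1+\|x\|+\|x'\|)^p\|x-x'\|$ for some $C$ and $p$.

\begin{lemma}\label{lem.sde}
Equation \eqref{eq.sde} has a pathwise unique solution for each $v\in\cK$. Its semigroup $\{Q_t\}$ has the following properties.
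\begin{enumerate}
\item[(a)] It has a unique invariant law $\nu$. This law has all moments and is absolutely continuous with respect to Lebesgue measure on $\cT$. It is symmetric if $\cW=\emptyset$.
\item[(b)] If $\psi$ is regular on $\cK$ and $\int\psi\,d\nu=0$, then $\chi-Q_1\chi=\psi$ has a regular solution $\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\cT=\{0\}$, we interpret Lebesgue measure as the point mass, and there is nothing to prove.

Fix a continuous path $W$, and consider approximations in which $b_t$ is chosen from $\cB$ at the state at the preceding point of a time grid. By monotonicity of $N_\cK$, each approximation differs from the driftless reflected path by at most $\int_0^t\|b_u\|du$. Gronwall's inequality therefore bounds the approximations on bounded intervals. As the mesh tends to zero, a subsequence converges by the Arzel\`a--Ascoli theorem and Lemma~\ref{lem.sk}. The limit solves \eqref{eq.sde} because $\cB$ has a closed graph and convex values \cite{AC84}.

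By \eqref{eq.B}, two solutions with the same $W$ satisfy
\begin{equation}\label{eq.sync}
\|V_t-V_t'\|\le e^{\kappa t}\|v-v'\|.
\end{equation}
Hence the solution is unique. The same compactness argument shows that it is a continuous, nonanticipating function of $W$. Since $V^TdK=0$, It\^o's formula and \eqref{eq.B} give $\E\|V_t\|^p\le e^{-\zeta t}\|v\|^p+C_p$ for $p\ge2$.

Next, start $V'$ at $v'$ with the additional drift $(\kappa+\frac1{1-t})(V_t-V_t')$ on $[0,1)$. The preceding construction still applies, and \eqref{eq.B} gives $\|V_t-V_t'\|\le(1-t)\|v-v'\|$. Thus $V_1'=V_1$, and the additional drift is bounded by $(1+\kappa)\|v-v'\|$. By Girsanov's theorem, the relative entropy of $Q_1(v,\cdot)$ with respect to $Q_1(v',\cdot)$ is at most $C\|v-v'\|^2$. The standard bounds on total variation and Hellinger distance in terms of entropy give
\begin{gather}
d_{\rm TV}(Q_1(v,\cdot),Q_1(v',\cdot))\le1-\tfrac12e^{-C\|v-v'\|^2},\notag\\
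|Q_1\chi(v)-Q_1\chi(v')|\le C\|v-v'\|\big(Q_1\chi^2(v)+Q_1\chi^2(v')\big)^{1/2}\label{eq.smooth}
\end{gather}
for every measurable real $\chi$ of polynomial growth.

Lemma~\ref{lem.harris} now gives a unique invariant law $\nu$ for $Q_1$. It is invariant for all $Q_t$ by uniqueness, and it has all moments by the moment bound. The Cauchy--Schwarz inequality shows that $\chi=\sum_{i\ge0}Q_i\psi$ converges and has polynomial growth. Since $\chi=\psi+Q_1\chi$, it is regular by \eqref{eq.smooth}. This proves (b).

On compact subsets of the interior of $\cK$, the process is a Brownian motion with bounded drift. By Girsanov's theorem, it spends no time in a Lebesgue-null subset of the interior. For $i\in\cW$, the quadratic variation of $J_iV$ is a positive multiple of $t$, by \eqref{eq.v0}. The occupation-times formula shows that $V$ spends no time on the boundary. Hence $\nu$ is absolutely continuous. If $\cW=\emptyset$, then $\cK=\cT$ and $-V$ solves \eqref{eq.sde} with noise $-W$, so $\nu$ is symmetric.
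\end{proof}

We compare the algorithm with \eqref{eq.sde} over windows of unit time. Let $t_k=\sum_{i<k}\alpha_i$, and for large integers $j$ define $k_j$ by $t_{k_j}\le j<t_{k_j+1}$. Define the path $U^{(j)}$ on $[0,1]$ by $U^{(j)}(t)=U_k$ when $t_k\le j+t<t_{k+1}$. In window $j$, write $\alpha=\alpha_{k_j}$, so that $k\alpha\asymp j$ and $\alpha\asymp j^{-\gamma/(1-\gamma)}$. Fix
\begin{equation}\label{eq.beta}
0<\beta<\min\Big\{1,\frac{\gamma}{6(1-\gamma)}\Big\}.
\end{equation}

Split $\{k_j,\dots,k_{j+1}-1\}$ into consecutive blocks $I$, each with between $\alpha^{-1/3}$ and $3\alpha^{-1/3}$ elements. A block has duration $h=\sum_{k\in I}\alpha_k\asymp\alpha^{2/3}$. The subscripts ``in'' and ``out'' denote values before its first step and after its last step. Let
\[
\ell_k=s_k\|Y_{k,\cW}\|_1\quad\text{and}\quad\ell_I=\sum_{k\in I}\ell_k.
\]
The inner product of \eqref{eq.e1} with $v^\circ$ gives $\ell_k\le(v^\circ)^T(U_{k+1}-U_k+s_k\xi_k)+\tO(\alpha)$. Summing and using Burkholder's inequality, we get $\sum_I\ell_I=\tO(1)$. Throughout a block, including its end, \eqref{eq.e1} also gives
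\begin{equation}\label{eq.mod}
\begin{gathered}
P(U_k-U_\iin)=-\sum_{i\in I,\,i<k}s_iP\xi_i^\star+\tO(h)+O(\ell_I),\\
\|U_k-U_\iin\|\le\tO(\sqrt h)+C\ell_I.
\end{gathered}
\end{equation}
We write $\cR_I$ for any random variable of the form $\tO(h^{3/2}+hj^{-2})+\ell_I\tO(\sqrt h)$. This includes terms of size $\tO(\alpha)$. Over a window,
\begin{equation}\label{eq.rem}
\sum_I|\cR_I|=\tO(\alpha^{1/3}+j^{-2}),\quad\text{and so}\quad\sum_I\E|\cR_I|\le Cj^{-2\beta}.
\end{equation}

The next lemma is the main step. It replaces the subproblem multipliers by their stationary mean without any estimate on the speed of mixing.

\begin{lemma}\label{lem.block}
Let $z=\tO(1)$ take countably many values in $\cK$, and suppose that $z$ and the earlier samples are jointly independent of the samples in block $I$. Then there is a function $b$ of $z$, with $b\in\cB(z)$, such that
\begin{equation}\label{eq.evi}
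\E\|U_\out-z\|^2\le\E\big[(1+Ch)\|U_\iin-z\|^2-2h\,b^T(U_\iin-z)+h\tr\Sigma+\cR_I\big].
\end{equation}
\end{lemma}

\begin{proof}
For each value of $z$, fix a stationary solution for $q(z)$, with mean $\bar y$, and put $b=PH(\bar y)z$. Let $\{(w_k',Y_k')\}$ be its stationary run on the block. Then $w_k'=\tO(1)$ by Lemma~\ref{lem.cell}(a). Define
\[
\Delta_k=U_k-z-s_kw_k',\qquad\Delta_k^+=U_k^+-z-s_kw_{k+1}',\qquad\hat\xi_k=\xi_k-P^\perp\xi_k^\star.
\]
By \eqref{eq.e1} and \eqref{eq.cell},
\[
\Delta_k-s_k\hat\xi_k=\Delta_k^++A_k,\quad\text{where}\quad A_k=s_kJ^T(Y_k-Y_k')+\alpha_kH(Y_k)U_k+\tO(s_k^3).
\]

We bound $A_k^T\Delta_k^+$ from below. For $i\in\cS$, use $J_iz=0$ and monotonicity of $N_{\cY_i}$ in \eqref{eq.e2} and \eqref{eq.cell}. For $i\in\cW$, use $Y_{k,i}'=0$, $Y_{k,i}J_iz\le0$, and the consequence $Y_{k,i}(J_iU_k^++\tO(s_k))\ge0$ of \eqref{eq.e2}. Together these give
\[
s_k(Y_k-Y_k')^TJ\Delta_k^+\ge-\alpha_k(Y_k-Y_k')^T(q(U_k)-q(z))-\tO(s_k^3)-\ell_k\tO(s_k).
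\]
Since $\Delta_k^+=U_k-z+\tO(s_k)$, identity \eqref{eq.alg} now yields
\[
A_k^T\Delta_k^+\ge\alpha_k(H(Y_k')z)^T(U_k-z)-\kappa\alpha_k\|U_k-z\|^2-\tO(s_k^3)-\ell_k\tO(s_k).
\]

We have $\|\Delta_k^+\|^2\le\|\Delta_k-s_k\hat\xi_k\|^2-2A_k^T\Delta_k^+$. The vector $\hat\xi_k=P\xi_k^\star+\tO(s_k)$ has conditional mean zero, so
\[
\E\|\Delta_k-s_k\hat\xi_k\|^2=\E[\|\Delta_k\|^2+\alpha_k\tr\Sigma+\tO(s_k^3)].
\]
Also, $\Delta_{k+1}=\Delta_k^++\tO(1/k)$. By Young's inequality,
\[
\|\Delta_{k+1}\|^2\le\|\Delta_k^+\|^2+\alpha_k\|U_k-z\|^2+\tO(\alpha j^{-2}+s_k^3).
\]

Combine these bounds and sum over $I$. By \eqref{eq.mod}, replacing $U_k$ with $U_\iin$ in the terms carrying a factor $\alpha_k$ costs $\cR_I$. Given $(z,U_\iin)$, the mean of $H(Y_k')z$ is $H(\bar y)z$. It may be replaced by $b$ because $P^\perp(U_\iin-z)=\tO(\sqrt\alpha)$. Finally, $w_k'\in\cT^\perp$ and $z\in\cT$, so at both ends of the block
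\[
\|\Delta_k\|^2-\|U_k-z\|^2=-2s_k(P^\perp U_k)^Tw_k'+\alpha_k\|w_k'\|^2=\tO(\alpha).
\]
This proves \eqref{eq.evi}.
\end{proof}

For a path $x$ on $[0,1]$, let $\|x\|_*=\|x(0)\|+\|x(1)\|+\int_0^1\|x(t)\|dt$.

\begin{lemma}\label{lem.window}
For each large $j$, an extension of the probability space carries a Brownian motion $W$, independent of $\cF_{k_j}$, such that the solution of \eqref{eq.sde} started at the projection of $U_{k_j}$ onto $\cK$ satisfies $\E\|U^{(j)}-V\|_*^2\le Cj^{-2\beta}$.
\end{lemma}

\begin{proof}
Assign to each block its time interval, shifted by $-j$. Move the first and last endpoints to $0$ and $1$, which changes lengths by $O(\alpha)$.

Let $S_I=-\sum_{k\in I}s_kP\xi_k^\star$. The weights $s_k$ vary by a relative amount $O(h)$ within a block. Using Lemma~\ref{lem.w2} and fresh independent randomness in each block, we can therefore construct the increment $W_I$ so that $\E\|S_I-W_I\|^2\le C\alpha$. Fill in $W$ with independent Brownian bridges. By polarization,
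\begin{equation}\label{eq.cross}
\E S_I^TW_I=h\tr\Sigma+O(\alpha).
\end{equation}

Since $v^\circ$ is interior to $\cK$, we have $-(v^\circ)^TdK\ge\zeta\,d|K|$. Thus the total variation of $V-W$ on $[0,1]$ is $\tO(1)$. In this proof, we add its variation over block $I$ to $\ell_I$. Then \eqref{eq.rem} still holds, and $\|V_t-V_\iin\|\le\tO(\sqrt h)+\ell_I$ within a block.

In each block, choose $z$ measurably from a countable dense subset of $\cK$, within distance $\alpha$ of the projection of $(U_\iin+V_\iin)/2$ onto $\cK$. Then
\begin{equation}\label{eq.mid}
U_\iin+V_\iin-2z=\tO(\sqrt\alpha).
\end{equation}
Lemma~\ref{lem.block} applies to this $z$. Inequality \eqref{eq.evi} also holds for $V$, with the same $z$ and the same $b$. This follows from It\^o's formula for $\|V_t-z\|^2$, the inequality $(V-z)^TdK\ge0$, and the first part of \eqref{eq.B}.

Add the two versions of \eqref{eq.evi}. By \eqref{eq.mid}, the terms containing $b$ cancel up to $\cR_I$. The parallelogram identity gives
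\[
\E\|U_\out-V_\out\|^2\le(1+Ch)\E\|U_\iin-V_\iin\|^2+4h\tr\Sigma-\E\|U_\out+V_\out-2z\|^2+\E\cR_I.
\]
By \eqref{eq.mod},
\[
P(U_\out+V_\out-2z)=P(U_\iin+V_\iin-2z)+S_I+W_I+\tO(h)+O(\ell_I),
\]
and the first term on the right is independent of $W_I$. The inequality $\|u\|^2\ge4u^TW_I-4\|W_I\|^2$ and \eqref{eq.cross} therefore give
\[
\E\|U_\out+V_\out-2z\|^2\ge4h\tr\Sigma-\E\cR_I.
\]
Hence $\E\|U_\out-V_\out\|^2\le(1+Ch)\E\|U_\iin-V_\iin\|^2+\E\cR_I$. The initial squared distance is $\tO(\alpha)$. Gronwall's inequality and \eqref{eq.rem} bound the mean squared distance at all block endpoints by $Cj^{-2\beta}$. The motion within blocks contributes $\tO(\sqrt h)$ to $\|U^{(j)}-V\|_*$.
\end{proof}

For a functional $F$ that is regular with respect to $\|\cdot\|_*$, let $\bar F$ be the mean of $F(V)$ when $V_0$ has law $\nu$.

\begin{lemma}\label{lem.mart}
For every regular $F$, there is a regular function $\chi$ on $\R^n$ such that $F^\circ(x):=F(x)-\bar F+\chi(x(1))-\chi(x(0))$ satisfies
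\[
F^\circ(U^{(j)})=M_j+R_j.
\]
Here $\{M_j\}$ is a martingale difference sequence, both terms are bounded in every $L^p$, and $\E\|R_j\|\le Cj^{-\beta}$. Consequently, $N^{-1}\sum_{j<N}F(U^{(j)})\to\bar F$ almost surely.
\end{lemma}

\begin{proof}
The function $\psi(v)=\E[F(V)\mid V_0=v]-\bar F$ is regular by \eqref{eq.sync}. Take $\chi$ from Lemma~\ref{lem.sde}(b), and extend it to $\R^n$ by composing with the projection onto $\cK$. Then $F^\circ$ is regular, and $F^\circ(V)$ has mean zero from every initial point.

Set $R_j=\E[F^\circ(U^{(j)})\mid\cF_{k_j}]$. Its bound follows from Lemma~\ref{lem.window}, the moment bounds, and the Cauchy--Schwarz inequality. The averages of $M_j$ vanish by the martingale strong law. Those of $R_j$ vanish by Kronecker's lemma, since $\sum_j\E\|R_j\|/j<\infty$. The terms containing $\chi$ telescope, and $\chi(U_{k_N})/N\to0$ almost surely by the moment bounds.
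\end{proof}

Apply this lemma to $F(x)=\int_0^1\psi(x(t))dt$ with $\psi$ regular. Almost surely $\psi(U_k)=O(k^\epsilon)$ for every $\epsilon>0$, so an incomplete window is negligible. We obtain
\begin{equation}\label{eq.lln}
\frac1{t_{k+1}}\sum_{i\le k}\alpha_i\psi(U_i)\to\int\psi\,d\nu\quad\text{almost surely.}
\end{equation}
To change the weights, we use the following fact. For any sequence $\{u_i\}$ and $\theta\in\{0,\frac12\}$,
\begin{equation}\label{eq.abel}
\frac1{t_{k+1}}\sum_{i\le k}\alpha_iu_i\to\bar u\quad\Longrightarrow\quad\frac{\sum_{i\le k}\alpha_i^\theta u_i}{\sum_{i\le k}\alpha_i^\theta}\to\bar u.
\end{equation}
This follows from summation by parts, since $\alpha_i^{\theta-1}$ is increasing and $\alpha_k^{\theta-1}t_{k+1}=O(\sum_{i\le k}\alpha_i^\theta)$.

We can now prove the main result of this section.

\begin{theorem}\label{thm.primal}
Suppose that Assumptions~\ref{ass.opt} and~\ref{ass.g} hold and that $\P(\Omega_\star)>0$. Let $\nu$ be the invariant law of \eqref{eq.sde}. Then Algorithm~\ref{alg} has the following properties.
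\begin{enumerate}
\item[(a)] Almost surely on $\Omega_\star$, the empirical law of $\{(X_i-x_\star)/\sqrt{\alpha_i}\}_{i\le k}$ converges weakly to $\nu$, and
\[
\frac{X_k^\avg-x_\star}{\sqrt{\alpha_k}}\to\frac2{2-\gamma}\int v\,\nu(dv).
\]
\item[(b)] If no strictly complementary multiplier exists, then this limit is nonzero. In particular, $\sqrt k\,\|X_k^\avg-x_\star\|\to\infty$ almost surely on $\Omega_\star$.
\item[(c)] If a strictly complementary multiplier exists and $\gamma>\frac34$, then, conditionally on $\Omega_\star$,
\[
\sqrt k\,(X_k^\avg-x_\star)\xrightarrow{d}\cN(0,\Gamma),
\]
where $\Gamma$ is deterministic and has range $\cT$. More generally, the finite-dimensional distributions of $\theta\mapsto k^{-1/2}\sum_{i\le\theta k}(X_i-x_\star)$ converge to those of a Brownian motion with covariance $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use \eqref{eq.lln} and \eqref{eq.abel}. For the first claim, take $\theta=0$ and a countable convergence-determining family of bounded Lipschitz functions. For the second, take $\theta=\frac12$ and $\psi(u)=u$, and note that $\sum_{i\le k}\sqrt{\alpha_i}\sim\frac2{2-\gamma}k\sqrt{\alpha_k}$.

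(b) Let $i\in\cW$. Then $J_iv\le0$ on $\cK$, and equality holds only on a $\nu$-null set. Hence $J_i\int v\,\nu(dv)<0$.

(c) By \eqref{eq.beta}, we may take $\beta>\frac12$. Let $F(x)=\int_0^1x(t)dt$. Then $\bar F=0$, because $\nu$ is symmetric. Put $\omega_j=\alpha_{k_j}^{-1/2}$ and $N=\lfloor t_{k+1}\rfloor$. The weights $\omega_j$ increase like a power of $j$, and
\[
\sum_{j<N}\omega_j^2\sim k,\qquad\omega_N\asymp\sqrt{k/N}.
\]
Within window $j$, we have $\alpha_i^{-1/2}=\omega_j(1+O(1/j))$. Since $X_i=\alpha_i^{-1/2}\alpha_iU_i$, Lemma~\ref{lem.mart} and summation by parts give
\[
\sum_{i\le k}X_i=\sum_{j<N}\omega_jF(U^{(j)})+O_{L^1}(\omega_N)=\sum_{j<N}\omega_jM_j+O_{L^1}(\omega_NN^{1-\beta}).
\]
The last error is $o(\sqrt k)$ because $\beta>\frac12$.

The functional $F^\circ(F^\circ)^T$ is regular. Let $\Gamma$ be its mean when $V_0$ has law $\nu$. Apply Lemma~\ref{lem.mart} to this functional, sum by parts, and note that $R_j\to0$ in $L^2$. This gives $k^{-1}\sum_{j<N}\omega_j^2M_jM_j^T\to\Gamma$ in probability. Also, $k^{-2}\sum_{j<N}\omega_j^4\E\|M_j\|^4=O(1/N)$.

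These statements hold as well with $\lfloor\theta k\rfloor$ in place of $k$. Lemma~\ref{lem.clt} and the Cram\'er--Wold device give the claimed limits for the localized run, conditionally on any event of positive probability. Condition on the intersection of $\Omega_\star$ with the event that the original run stays within distance $\delta$ of $x_\star$ from iteration $k_*$ on. Then let $k_*\to\infty$.

It remains to find the range of $\Gamma$. Since $F^\circ(V)\in\cT$, the range lies in $\cT$. Suppose that $e^T\Gamma e=0$ for a nonzero $e\in\cT$. Then, almost surely,
\[
\int_0^1e^TV_t\,dt=e^T\big(\chi(V_0)-\chi(V_1)\big).
\]
There is no reflection, and the drift is locally bounded. So the law of $V$ given $V_0$ is absolutely continuous with respect to that of $V_0+W$. For Brownian motion, the integral is a nondegenerate Gaussian variable given the endpoints. The displayed event therefore has probability zero, which is a contradiction.
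\end{proof}

If $\Lambda=\{y_\star\}$ and $\cW=\emptyset$, then \eqref{eq.sde} is an Ornstein--Uhlenbeck process. In that case $\Gamma=(PH(y_\star)P)^\dagger\,\Sigma\,(PH(y_\star)P)^\dagger$, which is the covariance in \cite{DR21,DDJ24}. In general the drift is nonlinear, and we do not claim that $\Gamma$ is optimal. The averages remain centered because the constraint offsets $q(v)$ are even in $v$.

Part (c) also yields confidence intervals. Split a run into $R\ge2$ batches of equal length, and fix $e\notin\cT^\perp$. The Student statistic formed from the batch means of $e^T(X_i-x_\star)$ converges to the $t$ distribution with $R-1$ degrees of freedom. The resulting interval for $e^Tx_\star$ uses no estimate of a multiplier, a Hessian, or the rank of $J$.

\section{Convergence of Lagrange multipliers}\label{sec.dual}

The preceding section suggests that the averaged multiplier tends to the mean of $\cM(q(v))$ under $\nu$. We first determine when this mean is unambiguous. If $\mu>0$, let $\cZ=\{0\}$. If $\mu=0$, let
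\[
\cZ=\{\lambda\in\R^m:\lambda_i=0\text{ for }i\notin\cS,\ \ J^T\lambda=0,\ \ \lambda^Tq(v)=0\text{ for all }v\in\cT\}.
\]
These are the combinations of strongly active constraints that are \emph{flat to second order}: both their gradient and their tangential Hessian vanish at $x_\star$.

\begin{lemma}\label{lem.single}
For $\nu$-almost every $v$, any two elements of $\cM(q(v))$ differ by an element of $\cZ$.
\end{lemma}

\begin{proof}
If $\mu>0$, then $\cM$ is single-valued by Lemma~\ref{lem.cell}(c). Let $\mu=0$. For $A\subseteq\cS$, let $L_A$ be the space of vectors $\lambda$ supported on $A$ with $J^T\lambda=0$. If $L_A\not\subseteq\cZ$, then $\{v\in\cT:q(v)\perp L_A\}$ lies in the zero set of a nonzero quadratic form, so it is $\nu$-null. Fix $v$ outside these finitely many sets.

Drive two stationary runs for $q(v)$ with the same noise. By \eqref{eq.contract}, the quantities $\|J^T(y-y')\|^2$ and $(y_i-y_i')(r_i-r_i')$ are summable along the run, so they tend to zero. The laws of $(w^+,y,w'^+,y')$ are tight, because each run is stationary. Under a weak limit, $y$ and $y'$ have their original means, the inclusions in \eqref{eq.cell} hold, and
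\[
J^T(y-y')=0,\qquad(y_i-y_i')(r_i-r_i')=0\ \text{ for all }i\in\cS.
\]
If $y_i\ne y_i'$, then $r_i=r_i'$ is normal to $\cY_i$ at two different points, so $r_i=0$. Thus $y-y'\in L_A$ for $A=\{i\in\cS:r_i=0\}$. Every $\lambda\in L_A$ has $\lambda^Tq(v)=\lambda^Tr=0$, so $L_A\subseteq\cZ$ by the choice of $v$. Taking expectations proves the claim.
\end{proof}

When $\mu=0$, the multiplier $Y_k$ need not be a continuous function of the subproblem data. We therefore bound its averages from one side at a time, by comparison with a stationary run whose offset is slightly shifted.

\begin{lemma}\label{lem.minty}
Let $e$ be a unit vector supported on $\cS$. Let $\psi$ be a bounded Lipschitz function with $\psi(\eta)\ge e^T\bar y$ whenever $\bar y\in\cM(\eta)$. Then, almost surely,
\[
\limsup_{k\to\infty}\frac1{t_{k+1}}\sum_{i\le k}\alpha_ie^TY_i\le\int\psi(q(v))\,\nu(dv).
\]
\end{lemma}

\begin{proof}
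Fix $\epsilon\in(0,1)$. In each block $I$, choose a rational vector $\eta$ within distance $\alpha$ of $q(U_\iin)+\epsilon e$. Let $\{(w_k',Y_k')\}$ be a stationary run for $\eta$ on this block.

Put $w_k=P^\perp X_k/\alpha_k$, which is $\tO(1)$. Let $\hat Y_k$ be $Y_k$ with its entries in $\cW$ set to zero. By \eqref{eq.e1} and \eqref{eq.e2}, relation \eqref{eq.cell} holds with $y=\hat Y_k$, $\xi=\xi_k^\star$, and
\[
w=w_k+\tO(s_k)+O(\ell_k/s_k),\qquad w^+=w_{k+1},
\]
and with offset $q(U_k)+\tO(s_k)$. Hence \eqref{eq.contract} gives
\[
\|w_{k+1}-w_{k+1}'\|^2\le\|w_k-w_k'\|^2+2(\hat Y_k-Y_k')^T(q(U_k)-\eta)+(s_k+\ell_k/s_k)\tO(1).
\]
By \eqref{eq.mod}, $q(U_k)-\eta=-\epsilon e+(\sqrt h+\ell_I)\tO(1)$. Sum over the block and multiply by its first step size, which equals $\alpha_k(1+O(h))$ for all $k\in I$. We obtain
\[
\epsilon\sum_{k\in I}\alpha_ke^T(Y_k-Y_k')\le\cR_I.
\]

Given the history before the block, the mean of $e^TY_k'$ is at most $\psi(\eta)$. For large $j$, this is at most $\psi(q(U_\iin))+C\epsilon$. Define the bounded variables
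\[
\Theta_j=\sum_{k_j\le k<k_{j+1}}\alpha_k\big(e^TY_k-\psi(q(U_k))\big).
\]
By \eqref{eq.mod} and \eqref{eq.rem}, we have $\E[\Theta_j\mid\cF_{k_j}]\le C\epsilon+R_j'/\epsilon$ with $\E|R_j'|\le Cj^{-2\beta}$. The martingale strong law and Kronecker's lemma give $\limsup_NN^{-1}\sum_{j<N}\Theta_j\le C\epsilon$ almost surely. Apply \eqref{eq.lln} to the regular function $\psi\circ q$, and let $\epsilon\to0$ along a sequence.
\end{proof}

These two lemmas give the main result on the multipliers.

\begin{theorem}\label{thm.dual}
Suppose that Assumptions~\ref{ass.opt} and~\ref{ass.g} hold. For any Borel selection $\bar y$ of $\cM$, define
\begin{equation}\label{eq.ysharp}
y_\sharp=\int\bar y(q(v))\,\nu(dv)\in\Lambda.
\end{equation}
Then Algorithm~\ref{alg} satisfies $\dist(Y_k^\avg-y_\sharp,\cZ)\to0$ almost surely on $\Omega_\star$. In particular, if $\mu>0$, or if no nontrivial combination of the strongly active constraints is flat to second order, then
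\[
Y_k^\avg\to y_\sharp\quad\text{almost surely on }\Omega_\star.
\]
This limit depends only on $\rho$, $\mu$, the first two derivatives of $f$ and the active constraints at $x_\star$, and the law of $G(x_\star,\iota)$.
\end{theorem}

\begin{proof}
A Borel selection exists because $\cM$ has a closed graph and nonempty compact values. The multipliers of inactive constraints are eventually zero. For the weakly active ones, the sum of $\alpha_k\|Y_{k,\cW}\|_1=s_k\ell_k$ over window $j$ is $\tO(\sqrt\alpha)$, which tends to zero almost surely. By \eqref{eq.abel}, the entries of $Y_k^\avg$ outside $\cS$ tend to zero.

Let $e\perp\cZ$ be a unit vector supported on $\cS$. The function $\sigma_e(\eta)=\max\{e^Ty:y\in\cM(\eta)\}$ is bounded and upper semicontinuous. It is therefore the decreasing limit of a sequence of bounded Lipschitz functions. Lemmas~\ref{lem.minty} and~\ref{lem.single} give, almost surely,
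\[
\limsup_{k\to\infty}\frac1{t_{k+1}}\sum_{i\le k}\alpha_ie^TY_i\le\int\sigma_e(q(v))\,\nu(dv)=e^Ty_\sharp.
\]
The same bound holds for $-e$, so the weighted averages converge. By \eqref{eq.abel}, $e^TY_k^\avg\to e^Ty_\sharp$. Applying this to a basis of such vectors proves the convergence claims. The last claim follows from the definitions of $\cM$ and $\nu$.
\end{proof}

Noise with unbounded support makes the limit reveal the strongly active inequalities, even though other multipliers in $\Lambda$ may vanish on some of them.

\begin{corollary}
In the setting of Theorem~\ref{thm.dual}, suppose that $\cZ=\{0\}$ and that $\nabla c_i(x_\star)^TG(x_\star,\iota)$ is not essentially bounded below for any $i\in\cS\cap\cI$. Then, almost surely on $\Omega_\star$, an inequality constraint $i$ is strongly active if and only if $\lim_kY_{k,i}^\avg>0$.
\end{corollary}

\begin{proof}
Let $i\in\cS\cap\cI$. In any stationary solution, $r_i=J_iw-J_i\xi+O(1+\|\eta\|)$. Since $\xi$ is independent of $w$, we have $r_i>0$ with positive probability, and then $y_i=\rho$. Hence every element of $\cM(\eta)$ has a positive $i$th entry, and so does $y_\sharp$. The entries of $y_\sharp$ outside $\cS$ are zero.
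\end{proof}

The results also cover the classical projected method.

\begin{corollary}
Let $X_{k+1}$ be a measurably chosen nearest feasible point to $X_k-\alpha_kG_k$, with step sizes \eqref{eq.step}. Let $\alpha_kY_k$ be a measurably chosen multiplier for this projection whenever one exists, and let $Y_k=0$ otherwise. Suppose that MFCQ holds at $x_\star$, that $G(x,\iota)$ is uniformly bounded for $x$ near $x_\star$, and that Assumptions~\ref{ass.opt} and~\ref{ass.g} hold for some $\rho$. Then Theorems~\ref{thm.primal} and~\ref{thm.dual} hold for this method, with $\mu=0$ and $\rho$ sufficiently large.
\end{corollary}

\begin{proof}
Put $D_k=(X_{k+1}-X_k)/\alpha_k$. For $k\ge2$, the point $X_k$ is feasible, so $\|D_k+G_k\|\le\|G_k\|$. When $X_k$ is near $x_\star$ and $\alpha_k$ is small, MFCQ implies that a multiplier exists, with
\[
D_k+\nabla c(X_{k+1})Y_k=-G_k\quad\text{and}\quad\|Y_k\|\le C\|D_k+G_k\|\le C.
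\]
Choose $\rho$ above this bound. Then $c(X_{k+1})\in N_\cY(Y_k)$. Expanding $c$ and $\nabla c$ about $X_k$ shows that \eqref{eq.kkt} holds with $\mu=0$ up to errors of size $C\alpha_k$, which Section~\ref{sec.alg} permits.
\end{proof}

\section{Analytical demonstrations}\label{sec.ex}

We give two examples in which the conclusions can be worked out exactly. In both, $\mu=0$ and $x_\star=0$.

First, consider a complementarity constraint:
\[
\min_{x\in\R^2}\ \tfrac12(x_1^2+x_2^2-x_1x_2)\quad\text{s.t.}\quad x_1x_2=0.
\]
Take $\rho=\frac12$ and any additive noise with all moments and covariance $\sigma^2I\succ0$. Here $J=0$, $\cK=\cT=\R^2$, $\Lambda=[-\frac12,\frac12]$, and $\cZ=\{0\}$. Assumption~\ref{ass.opt} holds because $H(\frac12)=I$.

For $\eta\ne0$, we have $\cM(\eta)=\{\frac12\operatorname{sign}\eta\}$. So \eqref{eq.sde} is a gradient diffusion with potential
\[
\Psi(v)=\begin{cases}\frac12(v_1^2+v_2^2)&\text{if }v_1v_2\ge0,\\[2pt]\frac12(|v_1|+|v_2|)^2&\text{if }v_1v_2<0,\end{cases}
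\]
and $\nu$ has density proportional to $e^{-2\Psi/\sigma^2}$. By homogeneity, the mass of each quadrant is proportional to the area of $\{\Psi\le\frac12\}$ within it. That area is $\pi/4$ in the first case and $1/2$ in the second. Theorem~\ref{thm.dual} gives
\[
Y_k^\avg\to\frac{\pi-2}{2(\pi+2)}\approx0.111\quad\text{almost surely on }\Omega_\star.
\]
This differs from the least-norm multiplier, which is $0$. For $\gamma>\frac34$, Theorem~\ref{thm.primal} gives a nondegenerate bivariate normal limit for $\sqrt k\,X_k^\avg$, although $\nu$ is not normal. The sample-average solution lies on the coordinate axes, so it cannot have such a limit.

Second, we show that $\cZ$ cannot be dropped from Theorem~\ref{thm.dual}. Let $n=1$ and $f(x)=x^2/2$, with additive noise uniform on $\{-1,1\}$. Let the single equality constraint be given near $0$ by
\[
c(x)=x^4\sin\log\log(1/|x|),\qquad c(0)=0.
\]
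Both assumptions hold, $\nu$ is normal, and $\cZ=\R$.

Let $k\to\infty$ along a sequence on which $\sin\log(\frac\gamma2\log k)\to1$. Consider the indices $i\in[\epsilon k,k]$ with $\epsilon\le|U_i|\le1/\epsilon$. For these indices, $c(X_i)=(1+o(1))X_i^4\asymp\alpha_i^2$, whereas $\alpha_ic'(X_i)D_i=O(\alpha_i^{5/2})$. Hence the exact subproblem solution has $Y_i=\rho$. By Theorem~\ref{thm.primal}(a), the limiting proportion of such indices tends to one as $\epsilon\to0$. Thus $\rho$ is a cluster point of $\{Y_k^\avg\}$, almost surely on $\Omega_\star$. By the same argument, so is $-\rho$. Theorem~\ref{thm.dual} shows that any $\mu>0$ removes this oscillation.

\section{Conclusion}\label{sec.end}

Averaging in stochastic SQP has a precise local limit theory without a constraint qualification. Under second-order sufficiency and the stated noise conditions, the averaged multipliers of the elastic-mode method converge to the deterministic multiplier \eqref{eq.ysharp}. When no dual regularization is used, this holds modulo flat dependencies. For step-size exponents in $(\frac34,1)$, the existence of a strictly complementary multiplier is necessary and sufficient for asymptotic normality of the averaged iterates at the rate $k^{-1/2}$.

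The restriction $\gamma>\frac34$ enters only through the error exponent in Lemma~\ref{lem.window}. We have not determined whether asymptotic normality at degenerate solutions extends to $\gamma\in(\frac12,\frac34]$.

\end{document}
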